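# Solution Sets of Vector Quasi-Equilibrium Problems with a Prescribed Browder–Fan Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We fix a constraint mapping with nonempty convex values and open lower sections on a compact convex set, and ask where it forces vector quasi-equilibrium problems to have solutions. The objective is a sum of two multivalued bifunctions satisfying the hypotheses of Kassay, Miholca and Vinh. The fixed point set of the mapping, which need not be closed, is divided into chambers, each carrying an integer index. In any Hausdorff topological vector space, the closure of a chamber of nonzero index contains a solution, provided that it consists of fixed points. If the set is metrizable, the space is locally convex and no value at a fixed point is one-dimensional, we determine exactly which relatively closed sets of fixed points are solution sets. Under these assumptions we obtain a necessary and sufficient condition for all the problems to be solvable. For semialgebraic mappings the relevant indices are Euler characteristics. An example shows that the restriction on the values cannot be dropped.

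**Keywords** Vector quasi-equilibrium problem · Browder–Fan mapping · Solution set · Fixed point index · Nielsen theory · Euler characteristic

**Mathematics Subject Classification** 49J40 · 47H04 · 47H10 · 55M20

## 1 Introduction

The existence theory of equilibrium problems starts from the inequality of Fan [1]. In 1994, Blum and Oettli [2] treated a sum of two bifunctions, one monotone and the other upper semicontinuous in its first argument. Fu [3] obtained a multivalued version of their theorem, and Kassay and Miholca [4] replaced monotonicity by essential quasimonotonicity in the vector case.

In 2016, Kassay, Miholca and Vinh [5] combined these extensions and let the feasible set depend on the unknown point. Their constraint is a Browder–Fan mapping $A$ with a closed fixed point set, and their proof uses the maximal element theorem of Yannelis and Prabhakar [6]. They also showed that their main lemma fails if closedness is omitted [5, Example 3.1].

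Closedness of the fixed point set is also assumed in the finite-dimensional theorems of Cubiotti [7] and of Castellani, Giuli and Pappalardo [8], which allow lower semicontinuous constraints (see [9] for infinite-dimensional results). These theorems produce one solution. The one in [8] adds information on its position: it lies on the relative boundary of the fixed point set, or it solves the problem without the moving constraint.

This suggests the following question. *If $A$ is fixed and the bifunctions vary, which sets occur as solution sets?* It includes the question of what should replace closedness, and that of how many solutions a constraint can force.

The answer is not determined by the fixed point set. We divide this set into *chambers*, by joining two points when both are feasible from every point of the segment between them. Each chamber has an integer index, and the indices add up to one. Our results are the following.

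(1) If a chamber has nonzero index and its closure consists of fixed points, then the closure contains a solution (Theorem 3.1). This holds in every Hausdorff topological vector space and implies the existence theorem of [5].

(2) Let the underlying compact convex set be a metrizable subset of a locally convex space, and suppose that no value of $A$ at a fixed point is one-dimensional. Then a relatively closed set $S$ of fixed points is a solution set if and only if every chamber of nonzero index escapes, along a suitable polygonal path, from the set of remaining fixed points (Theorem 3.2). The case $S=\emptyset$ gives the exact replacement for closedness.

(3) For semialgebraic $A$, the criterion in (2) says that $S$ meets each of finitely many compact sets, which are identified by Euler characteristics (Theorem 4.1 and Corollary 4.1).

The plan of the proof is borrowed from the fixed point theory of Nielsen and Wecken [10, 11]: one sorts fixed points into classes, merges each class into one point, and removes the points of index zero. The classical theory sees only one class on a convex set, whereas our classes come from the constraint. Pushing a singular point along a ray is the usual way to construct vector fields without zeros on open manifolds. Euler characteristics are known to give equilibria on nonconvex sets [12], and Theorem 4.1 is in the spirit of Kashiwara's index theorem [13], although we use neither result. To our knowledge, the chambers and the resulting description of solution sets are new.

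Section 2 contains the problem and the tools. The general results are proved in Sect. 3. Section 4 treats semialgebraic constraints and gives three examples.

## 2 Preliminaries

Let $X$ and $Y$ be real Hausdorff topological vector spaces, $C\subset Y$ a convex cone with $C\ne Y$ and $\operatorname{int}C\neq\emptyset$, and $D\subset X$ a nonempty compact convex set. A polytope is the convex hull of a nonempty finite set, and $\operatorname{ri}$ denotes relative interior.

A *Browder–Fan mapping* is a multivalued mapping $A$ with nonempty convex values whose lower sections $A^{-1}(y)=\{x:y\in A(x)\}$ are open in its domain. Throughout, $A:D\rightrightarrows D$ is such a mapping and
$$F=\{x\in D:x\in A(x)\}.$$
The set $F$ is not assumed to be closed. For $G,H:D\times D\rightrightarrows Y$ with nonempty values, we consider the problem

**(VQEP)** find $\bar x\in F$ such that $G(\bar x,y)+H(\bar x,y)\subset Y\setminus(-\operatorname{int}C)$ for all $y\in A(\bar x)$.

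Its solution set is denoted by $\operatorname{Sol}(G,H)$.

A multivalued mapping $\Psi$ into $Y$ is an *upper $C$-mapping* iff $t\Psi(x)+(1-t)\Psi(y)\subset\Psi(tx+(1-t)y)+C$ for all $x,y$ and $t\in[0,1]$. It is *$C$-lower semicontinuous* at $x_0$ iff, for each open $W$ meeting $\Psi(x_0)$, the set $\Psi(x)$ meets $W+C$ for all $x$ near $x_0$. The following hypotheses are taken from [5].

**Definition 2.1** The pair $(G,H)$ is *admissible* iff:

(1) $G(x,x)\subset C$ and $0\in H(x,x)\subset C$ for all $x\in D$;

(2) $G$ is generalized $C$-essentially quasimonotone, that is, $\sum_i\lambda_iG(x_i,z)$ does not meet $\operatorname{int}C$ whenever $z=\sum_i\lambda_ix_i$ is a convex combination of points of $D$;

(3) $t\mapsto G(ty+(1-t)x,y)$, $t\in[0,1]$, is $-C$-lower semicontinuous at $0$ for all $x,y\in D$;

(4) $G$ is an upper $C$-mapping and $C$-lower semicontinuous in its second argument;

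(5) $H$ is $-C$-lower semicontinuous in its first argument and an upper $C$-mapping in its second argument.

Let $e\in\operatorname{int}C$, and let $h:D\times D\to\mathbb R$ be continuous, affine in its second argument and zero on the diagonal. Then $G=\{0\}$, $H=\{he\}$ is an admissible pair, which we call *elementary*. Its solutions are the points $x\in F$ with $h(x,\cdot)\ge0$ on $A(x)$.

Admissibility enters only through the next lemma. It is contained in the proofs of [5, Lemmas 3.1 and 3.2]. We recall the argument to show that closedness of $F$ plays no role.

**Lemma 2.1** *For an admissible pair put*
$$R(x)=\operatorname{conv}\{y\in D:(G(y,x)-H(x,y))\cap\operatorname{int}C\ne\emptyset\}.$$
*Then $R$ has open lower sections, $x\notin R(x)$ for all $x\in D$, and $R(x)\cap A(x)\neq\emptyset$ for all $x\in F\setminus\operatorname{Sol}(G,H)$.*

*Proof* For fixed $y$, the condition inside the braces is open in $x$ by (4) and (5). Taking convex hulls preserves open lower sections.

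Suppose that $x=\sum\lambda_iy_i$ is a convex combination, with $a_i\in G(y_i,x)$, $b_i\in H(x,y_i)$ and $a_i-b_i\in\operatorname{int}C$. Then $\sum\lambda_ib_i\in H(x,x)+C\subset C$, so $\sum\lambda_ia_i\in\operatorname{int}C$. This contradicts (2).

Finally, let $x\in F$, $y\in A(x)$, $a\in G(x,y)$ and $b\in H(x,y)$ satisfy $a+b\in-\operatorname{int}C$. Put $x_t=x+t(y-x)$. By (3), there are $t\in\,]0,1[$ and $a'\in G(x_t,y)$ with $a'+(1-t)b\in-\operatorname{int}C$. Take $u\in G(x_t,x)$. By (1), (4) and (5), we have $ta'+(1-t)u\in C$, and $tb\in w+C$ for some $w\in H(x,x_t)$. Hence
$$(1-t)(u-w)\in-t\big(a'+(1-t)b\big)+C\subset\operatorname{int}C,$$
and $x_t\in R(x)\cap A(x)$. □

We next recall the fixed point index [10, 11]. Let $f$ be a continuous map from a relatively open subset of a polytope $P$ into $P$. Every compact, relatively open subset $Z$ of its fixed point set $\operatorname{Fix}f$ has an integer index $\operatorname{ind}(f,Z)$, with these properties.

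(I1) It depends only on $f$ near $Z$ and is additive in $Z$. If $f$ is defined on all of $P$, then $\operatorname{ind}(f,\operatorname{Fix}f)=1$.

(I2) If $f_t$ is a homotopy and $\mathcal Z$ is a compact, relatively open subset of $\{(z,t):f_t(z)=z\}$, then the index of $f_t$ on the $t$-slice of $\mathcal Z$ is independent of $t$.

(I3) If $f$ sends a neighborhood of $Z$ into a polytope $P'\subset P$, the index may be computed in $P'$.

(I4) If $Z\subset\operatorname{ri}P$, the index is the Brouwer degree of $\mathrm{id}-f$ on a small neighborhood of $Z$ in the affine hull of $P$.

For a map with a larger domain and with values in a polytope $P$, the index is that of its restriction to $P$. By (I3), the choice of $P$ is irrelevant. We also use Hopf's extension theorem in the following form (see [14, Chap. 5]).

(I5) Let $W\subset\mathbb R^p$, $p\ge2$, be bounded, open and connected. A continuous map $v:\partial W\to\mathbb R^p\setminus\{0\}$ with $\deg(v,W,0)=0$ extends to a continuous map $\overline W\to\mathbb R^p\setminus\{0\}$.

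For cell decomposition, dimension and curve selection for semialgebraic sets, we refer to [15]. The Euler characteristic $\chi(M)$ of a semialgebraic set is $\sum(-1)^{\dim\sigma}$, taken over the cells $\sigma$ of a decomposition of $M$. It is additive, equals $1$ on nonempty compact convex sets, and equals $-1$ on open intervals and $0$ on half-open ones. If all fibers of a semialgebraic map on $M$ have $\chi=0$, then $\chi(M)=0$ [15, Chap. 4].

## 3 Solution Sets of Vector Quasi-Equilibrium Problems

We begin by dividing $F$ into classes and attaching an index to each.

**Definition 3.1** Points $x,y\in D$ are *linked* iff $x,y\in A(z)$ for every $z\in[x,y]$. The *chambers* of $A$ are the classes of the equivalence relation on $F$ generated by this relation.

A point is linked to itself exactly when it belongs to $F$. If $x$ and $y$ are linked, so are any two points of $[x,y]$, and the segment lies in one chamber.

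**Definition 3.2** A *chart* is a pair $(N,P)$, where $N$ is open in $D$, $P$ is a polytope, $P\subset A(z)$ for all $z\in N$, and $N\cap P$ is convex. Let $f$ be a continuous map on an open subset $U$ of $D$. A *chart for $f$ at $z$* is a chart with $z\in N\subset U$ and $f(N)\subset P$. The map $f$ is a *regular selection* of $A$ iff it has a chart at every point of $U$.

Any two points of $N\cap P$ are linked. We shall use two further observations repeatedly.

*Remark 3.1* (1) If $P\subset A(z)$ is a polytope, then $(N,P)$ is a chart for arbitrarily small neighborhoods $N$ of $z$. Indeed, take an open neighborhood inside the lower sections of the vertices of $P$. Then remove the closed set $P\setminus M$, where $M$ is a small convex, relatively open neighborhood of $z$ in $P$, or $M=\emptyset$ if $z\notin P$. Consequently, after shrinking $N$, the polytope of a chart for $f$ at $z$ can be enlarged to contain any finite subset of $A(z)$. In particular, two regular selections have a common chart at each point where both are defined.

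(2) Let $U\subset D$ be open and paracompact, and let $\Phi:U\rightrightarrows D$ be a Browder–Fan mapping with $\Phi(z)\subset A(z)$. Following Browder [16], take a locally finite partition of unity with $\operatorname{supp}\varphi_i\subset\Phi^{-1}(y_i)$, and put $f=\sum\varphi_iy_i$. Then $f(z)\in\Phi(z)$. Moreover, $f$ is a regular selection of $A$, since near $z$ it has values in $\operatorname{conv}\{y_i:z\in\operatorname{supp}\varphi_i\}\subset A(z)$.

By compactness, a regular selection on $D$ has values in a single polytope.

**Lemma 3.1** *Let $\Gamma$ be a chamber and $f$ a regular selection on $D$. Then $\Gamma\cap\operatorname{Fix}f$ is open and closed in $\operatorname{Fix}f$, and*
$$i(\Gamma):=\operatorname{ind}(f,\Gamma\cap\operatorname{Fix}f)$$
*does not depend on $f$. Only finitely many chambers have $i(\Gamma)\ne0$, and $\sum_\Gamma i(\Gamma)=1$.*

*Proof* Let $g$ be another regular selection on $D$, and put $f_t=(1-t)f+tg$. If $(N,P)$ is a common chart, all fixed points in $N$ of all the maps $f_t$ lie in $N\cap P$, hence in one chamber. Thus the chamber of $z$ is a locally constant function on the compact set $\{(z,t):f_t(z)=z\}$. The assertions follow from (I1) and (I2). □

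We call $i(\Gamma)$ the *index* of $\Gamma$, and say that $\Gamma$ is *essential* iff $i(\Gamma)\neq0$.

**Theorem 3.1** *Let $\Gamma$ be an essential chamber with $\overline\Gamma\subset F$. Then $\overline\Gamma$ contains a solution of* (VQEP) *for every admissible pair.*

*Proof* Suppose not. Put $\Phi(x)=R(x)\cap A(x)$ on $\overline\Gamma$ and $\Phi(x)=A(x)$ elsewhere. By Lemma 2.1, the values are nonempty and convex, and
$$\Phi^{-1}(y)=A^{-1}(y)\cap\big(R^{-1}(y)\cup(D\setminus\overline\Gamma)\big)$$
is open. The regular selection given by Remark 3.1(2) has no fixed point in $\overline\Gamma$. Hence $i(\Gamma)=0$, a contradiction. □

*Remark 3.2* An essential chamber always exists, and if $F$ is closed, Theorem 3.1 applies to each of them. In the noncompact setting of [5, Theorem 3.1], it can be applied to $x\mapsto A(x)\cap D$. The last step of the proof given there shows that, under its coercivity condition, every solution of the truncated problem solves the original one. Thus Theorem 3.1 implies that result.

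The exact condition is weaker than $\overline\Gamma\subset F$, and it is expressed by the next notion.

**Definition 3.3** Let $V\subset F$. A chamber $\Gamma$ *escapes from $V$* iff it contains a sequence $(x_j)_{j\ge0}$, with consecutive terms linked, such that every point of $V$ has a neighborhood meeting $[x_j,x_{j+1}]$ for only finitely many $j$.

Constant sequences are allowed. Hence $\Gamma$ escapes from $V$ if $\Gamma\not\subset V$. By compactness, it does not escape if $\overline\Gamma\subset V$.

In the next four lemmas, $X$ is a Hilbert space.

**Lemma 3.2** *For every admissible pair, every essential chamber escapes from $F\setminus\operatorname{Sol}(G,H)$.*

*Proof* Put $V=F\setminus\operatorname{Sol}(G,H)$, and let $\Gamma$ be a chamber that does not escape from $V$. We show that $i(\Gamma)=0$.

The set $U=\{x\in D:R(x)\cap A(x)\ne\emptyset\}$ is open in $D$, and $\Gamma\subset V\subset U$. By Lemma 2.1 and Remark 3.1, there is a regular selection $g$ on $U$ without fixed points. Let $f$ be a regular selection on $D$, and put $Z=\Gamma\cap\operatorname{Fix}f$.

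Since $U$ is locally compact and $\sigma$-compact, it has a locally finite cover by balls $N_\alpha$ of $D$, with $\overline{N_\alpha}\subset U$, that belong to common charts $(N_\alpha,P_\alpha)$ for $f$ and $g$. Put $M_\alpha=N_\alpha\cap P_\alpha$, and join $\alpha$ to $\beta$ when $M_\alpha\cap M_\beta\ne\emptyset$. Every vertex of this graph has finite degree, and only finitely many $M_\alpha$ meet the compact set $Z$. Let $J$ be the union of the graph components containing these finitely many vertices. Then
$$Z\subset E:=\bigcup_{\alpha\in J}M_\alpha\subset\Gamma.$$

If $J$ were infinite, König's lemma would give an infinite path $\alpha_0,\alpha_1,\dots$ of distinct vertices of $J$. Points $x_j\in M_{\alpha_j}\cap M_{\alpha_{j+1}}$ would satisfy $[x_j,x_{j+1}]\subset M_{\alpha_{j+1}}$, and $\Gamma$ would escape from $V$. So $J$ is finite and $\overline E\subset U$.

Take a continuous $\psi:D\to[0,1]$ with compact support in $U$ and equal to $1$ on $\overline E$. The homotopy $f_t=f+t\psi(g-f)$ has values in one polytope, and its fixed points in $N_\alpha$ lie in $M_\alpha$. Therefore
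$$\mathcal Z=\{(z,t):z\in E,\ f_t(z)=z\}$$
is relatively open in $\{(z,t):f_t(z)=z\}$. It is also closed. Indeed, if $(z,t)$ is a limit of its points, then $z\in N_\beta$ for some $\beta$. The set $M_\beta$ contains $z$ and some points of $E$, so $\beta\in J$ and $z\in E$.

The slice of $\mathcal Z$ at $t=0$ is $Z$, and the slice at $t=1$ is empty. By (I2), $i(\Gamma)=0$. □

For the converse, we extend $A$ to $X$ by $A(z)=A(\pi_Dz)$, where $\pi_D$ is the metric projection. This changes neither $F$ nor the chambers. Charts and regular selections on $X$ are defined as before, with $N$ open in $X$. A *finite selection* is a regular selection on $X$ that has values in one polytope and finitely many fixed points. Its restriction to $D$ is regular, so Lemma 3.1 applies to it.

**Lemma 3.3** *A finite selection exists.*

*Proof* Cover $D$ by open balls $B(z_k,r_k)$, $1\le k\le n$, such that $D\cap\overline B(z_k,r_k)\subset A^{-1}(y_k)$ for some $y_k\in D$. For $c\in\,]0,\infty[^n$ and $z\in D$ put
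$$\varphi_k(z)=\max\{0,r_k^2-\|z-z_k\|^2\},\qquad f_c(z)=\frac{\sum_kc_k\varphi_k(z)y_k}{\sum_kc_k\varphi_k(z)}.$$
Each $f_c\circ\pi_D$ is a regular selection with values in $P=\operatorname{conv}\{y_1,\dots,y_n\}$. The set $\Sigma=\{(c,z):z\in P,\ f_c(z)=z\}$ is semialgebraic.

Map $\Sigma$ into $\mathbb R^n$ by setting $m_k=c_k\varphi_k(z)$ if $\varphi_k(z)>0$, and $m_k=-c_k$ otherwise. This semialgebraic map is injective: we recover $z=\sum m_k^+y_k/\sum m_k^+$, and then $c$. Hence $\dim\Sigma\le n$. If every $f_c$ had infinitely many fixed points, we would have $\dim\Sigma\ge n+1$. □

The next lemma adapts two standard modifications from [10, 11] to maps with values in a polytope.

**Lemma 3.4** *Let $O\subset X$ be bounded, open and convex, $P$ a polytope with $\dim P\geq2$, and $f:\overline O\to P$ a continuous map without fixed points on $\partial O$. In each of the following cases, there is a continuous $g:\overline O\to P$ that equals $f$ on $\partial O$ and has the stated fixed points.*

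(1) *$\operatorname{Fix}g=\{b\}$, where $b\in O\cap P$ is prescribed.*

(2) *$\operatorname{Fix}g=\{a_1,\dots,a_q\}$ and $\operatorname{ind}(g,a_k)=n_k$. Here $q\ge0$, the distinct points $a_k\in O\cap\operatorname{ri}P$ are prescribed, and the $n_k$ are prescribed integers with sum $\operatorname{ind}(f,\operatorname{Fix}f)$.*

*Proof* (1) Put $g(b+t(z-b))=b+t(f(z)-b)$ for $z\in\partial O$ and $t\in[0,1]$.

(2) We may assume that $O$ meets $P$. Then $M=O\cap\operatorname{ri}P$ is a nonempty convex open subset of the affine hull $L$ of $P$, with closure $\overline O\cap P$. Take $c\in\operatorname{ri}P$ and replace $f$ by $(1-d)f+dc$, where $d(z)=\min\{1,\operatorname{dist}(z,\partial O)\}$. The boundary values and the total index are unchanged, and all fixed points now lie in $M$.

Choose disjoint closed balls $\Delta_k\subset M$ of $L$ centered at the points $a_k$. On $\Delta_k$, let $v$ be a continuous vector field parallel to $L$ whose only zero is $a_k$, with degree $n_k$. Such a field exists because $\dim L\ge2$. On the boundary of $M$ in $L$ put $v=\mathrm{id}-f$. The set $W=M\setminus\bigcup_k\Delta_k$ is connected, and $\deg(v,W,0)=0$ by (I4). By (I5), $v$ extends over $\overline W$ without zeros.

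Define $g(z)=\pi_P(z-v(z))$ on $\overline O\cap P$. On the boundary of $M$ this equals $f$. For $z\in M\subset\operatorname{ri}P$, we have $g(z)=z$ exactly when $v(z)=0$, and $g=\mathrm{id}-v$ near each $a_k$. Finally, set $g=f$ on $\partial O$ and extend to $\overline O$ by Tietze's theorem followed by $\pi_P$. No new fixed point appears, since all values lie in $P$. □

Suppose that $f$ is a finite selection, and that we modify it on $\overline O$ by Lemma 3.4, where $P\subset A(z)$ for all $z\in\overline O$. The result is again a finite selection. To see that it is regular, enlarge a chart for $f$ at $z\in\overline O$ so that it contains $P$, and shrink charts at other points so that they miss $\overline O$.

We can now transport fixed points along a link, even though the available polytopes change along the way.

**Lemma 3.5** *Suppose that $\dim A(z)\ne1$ for all $z\in F$. Let $f$ be a finite selection, let $x\ne y$ be linked, and let $\varepsilon>0$. Then there is a finite selection $g$, equal to $f$ outside the $\varepsilon$-neighborhood of $[x,y]$, with*
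$$\operatorname{Fix}g=(\operatorname{Fix}f\setminus[x,y])\cup\{y\}.$$

*Proof* For $z\in[x,y]$ we have $[x,y]\subset A(z)$, so $\dim A(z)\ge2$. By Remark 3.1(1) and compactness, there are a subdivision $x=x_0,\dots,x_k=y$ of the segment and charts $(N_j,P_j)$ for $f$ such that
$$[x_{j-1},x_j]\subset N_j,\qquad [x,y]\subset P_j,\qquad\dim P_j\ge2\qquad(1\le j\le k).$$
We include all fixed points on $[x,y]$ among the $x_j$. Choose $\delta\in\,]0,\varepsilon[$ with $4\delta<\min_j\|x_j-x_{j-1}\|$, so small that the closed $\delta$-neighborhood of each $[x_{j-1},x_j]$ lies in $N_j$ and contains no fixed point off $[x,y]$.

Let $u=(y-x)/\|y-x\|$ and $B_j=B(x_j,\delta)$. Let $O_j$ be the open $\delta/4$-neighborhood of
$$\big[x_{j-1}+\tfrac\delta2u,\ x_j-\tfrac\delta2u\big].$$
The sets $\overline{O_j}\subset N_j$ are pairwise disjoint and contain no fixed point. Among the closed balls, $\overline{O_j}$ meets only $\overline{B_{j-1}}$ and $\overline{B_j}$. The open sets $O_j\cap B_{j-1}$ and $O_j\cap B_j$ meet $P_j$, so they contain points $a_j$ and $b_j$ of $\operatorname{ri}P_j$, respectively.

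Put $s_j=\sum_{l<j}\operatorname{ind}(f,x_l)$, where a point that is not fixed contributes $0$. By Lemma 3.4(2), modify $f$ in each $O_j$, with values in $P_j$, so as to create exactly two fixed points: $a_j$ of index $-s_j$ and $b_j$ of index $s_j$.

On $\overline{B_j}$, the new map has values in $P'_j=\operatorname{conv}(P_j\cup P_{j+1})$, where $P_0=P_1$ and $P_{k+1}=P_k$. Moreover, $P_j'\subset A(z)$ for all $z\in\overline{B_j}$, and there is no fixed point on $\partial B_j$. For $j<k$, the total index in $B_j$ is
$$s_j+\operatorname{ind}(f,x_j)-s_{j+1}=0.$$
Lemma 3.4(2), with $q=0$, removes all fixed points from these balls. Lemma 3.4(1) replaces those in $B_k$ by the single point $y$. □

These lemmas give our main result.

**Theorem 3.2** *Let $X$ be locally convex and $D$ metrizable. For $S\subset F$ consider the statements:*

(1) *$\operatorname{Sol}(G,H)\subset S$ for some elementary pair;*

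(2) *$\operatorname{Sol}(G,H)\subset S$ for some admissible pair;*

(3) *every essential chamber escapes from $F\setminus S$.*

*Then* (1)⇒(2)⇒(3). *If $\dim A(x)\ne1$ for all $x\in F$, the three statements are equivalent. In that case, if $S$ is closed in $F$, the inclusions in* (1) *and* (2) *may be replaced by equalities.*

*Proof* Countably many continuous linear functionals separate the points of $D$. After scaling, they give an affine homeomorphism of $D$ onto a subset of $\ell^2$. All notions in the theorem are invariant under affine homeomorphisms, so we may assume that $X$ is a Hilbert space. The implication (1)⇒(2) is clear, and (2)⇒(3) follows from Lemma 3.2.

Assume (3) and the condition on the dimensions. For each essential chamber $\Gamma$, fix a sequence $(x_j^\Gamma)$ as in Definition 3.3, with $V=F\setminus S$. Start from a finite selection, and choose a point $x_0^\Gamma$ also in each inessential chamber that contains one of its fixed points.

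Every fixed point is joined to the point $x_0^\Gamma$ of its chamber by finitely many links. By Lemma 3.5, we obtain a finite selection whose only fixed points are the $x_0^\Gamma$. By Lemma 3.1, the index of $x_0^\Gamma$ is $i(\Gamma)$.

If $A(x)=\{x\}$, every regular selection is constant near $x$, and the index at $x$ is $1$. A fixed point $x$ of index zero therefore has $\dim A(x)\ge2$, and Lemma 3.4(2), applied in a small ball, removes it. We arrive at a finite selection $f_0$ whose fixed points are exactly the $x_0^\Gamma$ with $\Gamma$ essential.

Applying Lemma 3.5 again, we construct finite selections $f_j$, $j\geq1$, with
$$\operatorname{Fix}f_j=\{x_j^\Gamma:\Gamma\text{ essential}\},$$
such that $f_j=f_{j-1}$ outside the $1/j$-neighborhoods of the segments $[x_{j-1}^\Gamma,x_j^\Gamma]$. Nothing is changed for a degenerate segment.

Let $U$ be the set of points of $X$ having a neighborhood that meets these segments for only finitely many $j$. It is open and contains $F\setminus S$, because there are finitely many essential chambers. Also $U\ne X$, since it misses the cluster points of the sequences. Near each point of $U$, the maps $f_j$ are eventually independent of $j$ and have no fixed point. Their limit is a continuous map $g:U\to D$ with $g(z)\in A(z)$ and $g(z)\ne z$.

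Define $T:D\to X$ by
$$T(z)=\operatorname{dist}(z,X\setminus U)\,(z-g(z))\ \text{ on }D\cap U,\qquad T(z)=0\ \text{ elsewhere}.$$
It is continuous because $D$ is bounded. Let $h(x,y)=\langle T(x),y-x\rangle$. For $x\in F\cap U$ we have $h(x,g(x))<0$, whereas $h(x,\cdot)=0$ for $x\notin U$. The solution set of this elementary pair is therefore $F\setminus U\subset S$. If $S$ is closed in $F$, replacing $U$ by $U\setminus\overline S$ makes it exactly $S$. □

Taking $S=\emptyset$, we find what should replace the closedness of $F$.

**Corollary 3.1** *Let $X$ be locally convex, $D$ metrizable, and $\dim A(x)\ne1$ for all $x\in F$. Then* (VQEP) *is solvable for every admissible pair if and only if some essential chamber does not escape from $F$. The sufficiency holds without the condition on the dimensions.*

## 4 Semialgebraic Constraint Mappings

For semialgebraic constraints, the criterion can be stated without selections or infinite paths.

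**Theorem 4.1** *Let $X=\mathbb R^d$, and let the graph of $A$ be semialgebraic. Then:*

(1) *there are finitely many chambers, and each is semialgebraic;*

(2) *a chamber $\Gamma$ escapes from a set $V\subset F$ if and only if $\overline\Gamma\not\subset V$;*

(3) *if $\overline\Gamma\subset F$, then $i(\Gamma)=\chi(\Gamma)$.*

*Proof* (1) The function $r(x)=\min\{1,\operatorname{dist}(x,D\setminus A^{-1}(x))\}$ is positive and semialgebraic on $F$. Points $x,y\in F$ with $\|x-y\|<\min\{r(x),r(y)\}$ are linked. Decompose $F$ into finitely many cells on which $r$ is continuous. Cells are connected, so each lies in one chamber.

(2) Only the sufficiency needs proof. A point $q\in\overline\Gamma\setminus V$ lies in the closure of one of the above cells $\sigma\subset\Gamma$. Curve selection gives a continuous $\gamma:\,]0,1]\to\sigma$ with $\gamma(t)\to q$ as $t\to0$. On each interval $[1/(n+1),1/n]$, the function $r\circ\gamma$ has a positive minimum. Fine subdivisions of these intervals thus give a sequence converging to $q$ whose consecutive terms are linked. Its segments shrink to $q$, so $\Gamma$ escapes from $V$.

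(3) We first reduce to the case $F=D$. Put $\widehat A=A$ on $\overline\Gamma$ and $\widehat A=D$ elsewhere. This is a semialgebraic Browder–Fan mapping that contains $A$, and every point is fixed.

We claim that $\Gamma$ is also a chamber of $\widehat A$. Let $x\in\Gamma$ be linked to $y$ for $\widehat A$. If $z\in[x,y]\cap\overline\Gamma$, then $x,y\in A(w)$ for all $w$ near $z$. Hence the nearby points of $[x,y]$ are linked to $z$ for $A$. It follows that $\Gamma\cap[x,y]$ is open and closed in $[x,y]$, so $y\in\Gamma$. This proves the claim. The index is unchanged, since regular selections of $A$ are regular selections of $\widehat A$. We may therefore assume that $z\in A(z)$ for all $z\in D$.

For a nonempty compact convex semialgebraic set $Q\subset D$, the formula $A_Q(z)=A(z)\cap Q$ now defines a Browder–Fan mapping on $Q$. The set $\Gamma\cap Q$ is a union of its chambers. Let $I(Q)$ be the sum of their indices, and put
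$$\theta(Q)=I(Q)-\chi(\Gamma\cap Q).$$
We must show that $\theta(D)=0$.

Let a hyperplane meeting $Q$ cut it into closed parts $Q^+$ and $Q^-$, with intersection $Q^0$. Put $A'(z)=A(z)\cap Q^0$ on $Q^0$, and $A'(z)=A(z)\cap Q^\pm$ on $Q^\pm\setminus Q^0$. This is a Browder–Fan mapping on $Q$. A regular selection $f$ of $A'$ is one of $A_Q$, and it restricts to regular selections of $A_{Q^+}$, $A_{Q^-}$ and $A_{Q^0}$. It sends a neighborhood of each of these three sets into a polytope contained in that set. So $\Gamma\cap\operatorname{Fix}f$ splits into three open and closed parts, lying in $Q^0$ and in $Q^\pm\setminus Q^0$. By (I1), (I3) and the additivity of $\chi$,
$$\theta(Q)=\theta(Q^+)+\theta(Q^-)-\theta(Q^0).\tag{4.1}$$

Next we prove that
$$\theta(Q)=0\quad\text{whenever}\quad y\in Q\subset A^{-1}(y).\tag{4.2}$$
The constant map $y$ is a regular selection of $A_Q$. Hence $I(Q)=1$ if $y\in\Gamma$, and $I(Q)=0$ otherwise. Every $z\in Q\setminus\{y\}$ is linked to all nearby points of $[z,y]$, because $z,y\in A(w)$ for $w$ near $z$. For each unit vector $u$, the indicator function of the bounded semialgebraic set
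$$\{t>0:y+tu\in\Gamma\cap Q\}$$
is therefore left-continuous. This set is a finite disjoint union of intervals $]a,b]$, so its Euler characteristic is $0$. Radial projection from $y$ gives $\chi((\Gamma\cap Q)\setminus\{y\})=0$, and (4.2) follows.

If $\theta(D)\ne0$, repeated bisection and (4.1) give decreasing compact convex semialgebraic sets $Q_n$ with $\theta(Q_n)\ne0$ and diameters tending to zero. Let $y$ be their common point. Since $A^{-1}(y)$ is a neighborhood of $y$ in $D$, it contains $Q_n$ for large $n$. This contradicts (4.2). □

Combining Theorems 3.1, 3.2 and 4.1, we obtain the following.

**Corollary 4.1** *Let $A$ be as in Theorem 4.1, and consider the finite family*
$$\mathcal E=\{\overline\Gamma:\ \Gamma\text{ is a chamber},\ \overline\Gamma\subset F,\ \chi(\Gamma)\ne0\}.$$
*The solution set of every admissible pair meets every member of $\mathcal E$. If $\dim A(x)\ne1$ for all $x\in F$, then every relatively closed subset of $F$ meeting all members of $\mathcal E$ is a solution set. In that case, the least possible number of solutions is the least cardinality of a set meeting all members of $\mathcal E$.*

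The first example shows that solvability is not determined by $F$.

*Example 4.1* In [5, Example 3.1] one has $D=[0,1]$, $A(0)=\{1\}$, $A(1)=\{0\}$, and $A(x)=D$ otherwise. The only chamber is $F=\,]0,1[$, and the elementary pair with $h(x,y)=x-y$ has no solution.

Change two values by setting $A(\frac13)=[0,\frac13]$ and $A(\frac23)=[\frac23,1]$. The new mapping is Browder–Fan and has the same nonclosed fixed point set. Its chambers are $]0,\frac13]$, $]\frac13,\frac23[$ and $[\frac23,1[$. The middle one has $\chi=-1$, so every admissible pair now has a solution in $[\frac13,\frac23]$.

Even when every point is fixed, the constraint can force many solutions.

*Example 4.2* Let $D$ be a closed ball in $\mathbb R^d$, $d\ge2$, and let $Q_1,\dots,Q_n$, $n\ge2$, be disjoint closed balls in its interior. Put $A=Q_k$ on $Q_k$ and $A=D$ elsewhere. Then $F=D$. The chambers are the $Q_k$, of index $1$, and the complement of their union, of index $1-n$.

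A closed subset of $D$ is a solution set exactly when it meets every $Q_k$ and also $D\setminus\bigcup_k\operatorname{int}Q_k$. The least number of solutions is $n$, and a problem with exactly $n$ solutions has one on the boundary of some $Q_k$.

Finally, a single one-dimensional value can invalidate the converse in Theorem 3.2. This resembles the role of local cut points in Wecken's theorem [11].

*Example 4.3* Let $D=[-4,4]^2$, with closed upper and lower halves $D^+$ and $D^-$. Let $Q_1,Q_2$ be the closed unit discs centered at $(\pm2,-2)$. Put
$$A(z)=\begin{cases}Q_k,& z\in Q_k,\\ D^+,& z=(s,0),\ s<0,\\ D^-,& z=(s,0),\ s>0,\\ D^+\cap D^-,& z=0,\\ D,&\text{otherwise.}\end{cases}$$
This is a semialgebraic Browder–Fan mapping with $F=D$. All points of the horizontal axis in $D$ are linked, and the chambers are $Q_1$, $Q_2$ and $D\setminus(Q_1\cup Q_2)$. The set $S=\{(2,-2),(-2,-2),(0,2)\}$ meets every chamber, so it satisfies statement (3) of Theorem 3.2.

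Suppose that $\operatorname{Sol}(G,H)\subset S$ for an admissible pair. The origin is not a solution, so some $y\in A(0)$ violates the inclusion in (VQEP). Replace $A(0)$ by one of the segments $[0,4]\times\{0\}$ and $[-4,0]\times\{0\}$ that contains $y$. The new mapping is Browder–Fan, and neither $F$ nor the solution set changes.

The two open half-axes now belong to different chambers. One chamber $\Gamma$ is the union of $([-4,4]\times[-4,0[)\setminus(Q_1\cup Q_2)$ with $[0,4]\times\{0\}$ in the first case, and with $]0,4]\times\{0\}$ in the second. Thus $\chi(\Gamma)=-1$ or $-2$. By Corollary 4.1, there is a solution in $\overline\Gamma$. But $\overline\Gamma\cap S=\emptyset$, a contradiction.

## 5 Conclusions

A Browder–Fan constraint divides its fixed points into chambers, and the finitely many essential chambers restrict the solution set of every problem of the type studied in [5]. On metrizable compact convex subsets of locally convex spaces, and when no value at a fixed point is one-dimensional, these are the only restrictions on relatively closed solution sets. All such sets are then realized by continuous scalar bifunctions that are affine in the second argument.

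We have not obtained a full description when one-dimensional values occur. Example 4.3 shows that it would have to take account of the two possible directions at such values. We also do not know whether Theorem 3.2 holds without metrizability, or what should replace the chambers for constraints that are only lower semicontinuous.

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities, vol. III, pp. 103–113. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Fu, J.-Y.: Vector equilibrium problems. Existence theorems and convexity of solution set. J. Glob. Optim. **31**, 109–119 (2005)
4. Kassay, G., Miholca, M.: Existence results for vector equilibrium problems given by a sum of two functions. J. Glob. Optim. **63**, 195–211 (2015)
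5. Kassay, G., Miholca, M., Vinh, N.T.: Vector quasi-equilibrium problems for the sum of two multivalued mappings. J. Optim. Theory Appl. **169**, 424–442 (2016)
6. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econ. **12**, 233–245 (1983)
7. Cubiotti, P.: Existence of solutions for lower semicontinuous quasi-equilibrium problems. Comput. Math. Appl. **30**, 11–22 (1995)
8. Castellani, M., Giuli, M., Pappalardo, M.: A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces. J. Optim. Theory Appl. **179**, 53–64 (2018). arXiv:1712.03583
9. Castellani, M., Giuli, M.: Existence of quasiequilibria in metric vector spaces. J. Math. Anal. Appl. **484**, 123751 (2020)
10. Brown, R.F.: The Lefschetz Fixed Point Theorem. Scott, Foresman, Glenview (1971)
11. Jiang, B.: Lectures on Nielsen Fixed Point Theory. Contemporary Mathematics, vol. 14. American Mathematical Society, Providence (1983)
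12. Ben-El-Mechaiekh, H., Kryszewski, W.: Equilibria of set-valued maps on nonconvex domains. Trans. Am. Math. Soc. **349**, 4159–4179 (1997)
13. Kashiwara, M.: Index theorem for constructible sheaves. Astérisque **130**, 193–209 (1985)
14. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
15. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
16. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
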